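# On the Power of Preconditioners That See the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned Lasso replaces the penalty $\|w\|_1$ by $\|S^Tw\|_1$ in order to handle ill-conditioned Gaussian covariates. Kelner, Koehler, Meka and Rohatgi showed that its sample complexity is governed by the treewidth of the dependency graph. Their algorithm computes $S$ from the design matrix, but their lower bound requires $S$ to be fixed before the design is drawn. We determine what a preconditioner can gain by looking.

The lower bound is false for such preconditioners. For every positive-definite covariance and every $m\ge 2k$, there is a design-dependent $S$ with $\mathrm{poly}(n)\cdot(2en/m)^k$ columns that recovers all $k$-sparse signals from $m$ noiseless samples. Our main result is that this size is essentially optimal. For a sparse precision matrix with polynomial condition number, $(n/m)^{(1-o(1))k-O(1)}$ columns are necessary.

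The lower bound also holds on average over signals. On a Gaussian Markov random field of bounded degree, every preconditioner with $e^{o(k)}$ columns fails on nearly all signals from one fixed distribution, even with $\Omega(n)$ samples. This strengthens the known distributional lower bounds, which cover only preconditioners that ignore the design. It also yields a treewidth classification whose two halves concern the same class of algorithms.

## 1 Introduction

In noiseless sparse linear regression with random design, we observe a matrix $X\in\mathbb R^{m\times n}$ with independent $N(0,\Sigma)$ rows, together with $Y=Xw^*$. The signal $w^*$ has at most $k$ nonzero entries. If $\Sigma$ is positive definite, then $2k$ samples determine $w^*$. Basis pursuit finds it from $O(k\log n)$ samples when $\Sigma$ is well conditioned, but may need far more otherwise.

Kelner, Koehler, Meka and Rohatgi [KKMR21] studied when this can be repaired by a *preconditioner* $S\in\mathbb R^{n\times s}$. Without noise, the preconditioned Lasso is the linear program

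$$\min_{w:\;Xw=Y}\ \|S^Tw\|_1. \tag{1}$$

Their answer is in terms of the dependency graph, which is the support of the precision matrix $\Theta=\Sigma^{-1}$. If this graph has treewidth $t$, then a square preconditioner succeeds with $kt\cdot\mathrm{polylog}(n)$ samples. Conversely, each graph of treewidth $t$ supports a precision matrix for which every $S$, of any size, fails on some $O(\log n)$-sparse signal unless $m=\Omega(t^{1/20})$.

These two theorems concern different classes of algorithms. The successful preconditioner is computed from the empirical covariance $X^TX/m$. The lower bound fixes $S$ and then draws $X$. Its later strengthening [KKMR22] also requires $S$ to be independent of the samples. So neither lower bound applies to preconditioners built in the way the upper bound builds them.

### 1.1 A motivating example: two samples

The order of quantifiers matters already for $k=1$ and $m=2$. The columns $x_1,\dots,x_n\in\mathbb R^2$ of $X$ are almost surely pairwise non-parallel. Take $S=\mathrm{diag}(\|x_i\|_2)$. The triangle inequality gives $\|S^Tw\|_1\ge\|Xw\|_2$, with equality exactly when $w$ is $1$-sparse. Hence (1) recovers every $1$-sparse signal, whatever $\Sigma$ and $n$ are.

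This folklore rescaling uses very poor estimates of the standard deviations. It works because it fits the design that was actually drawn.

### 1.2 Design-dependent preconditioners

**Definition 1.1.** The *size* of $S$ is its number $s\ge1$ of columns. We say that $S$ *recovers* $w^*$ from $X$ if $w^*$ is the unique minimizer of (1) with $Y=Xw^*$. For a distribution $\mathcal D$ on signals, let

$$\mathrm{succ}_{\mathcal D}(X,S)=\Pr_{w^*\sim\mathcal D}[S\text{ recovers }w^*\text{ from }X].$$

A preconditioner is *oblivious* if it is chosen independently of $X$. A *design-dependent* preconditioner may be any function of $X$, $\Sigma$ and $\mathcal D$, with no limit on the time spent computing it.

Two conventions keep this model from being trivial. The preconditioner cannot depend on $Y$, since it could then penalize just the coordinates outside the true support. Recovery must include uniqueness, since $S=X^T$ makes every feasible point a minimizer.

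**Question 1.2.** Can a design-dependent preconditioner make the Lasso succeed for every $\Sigma$? If so, how large must it be?

### 1.3 Main Results

**Every design has a preconditioner.** The first answer is yes, and $2k$ samples are enough.

**Theorem 1.3.** *Let $2k\le m<n$, and suppose that every $m$ columns of $X\in\mathbb R^{m\times n}$ are linearly independent. Then some preconditioner of size at most $4k^3n\ln n\cdot(2en/m)^k$ recovers every $k$-sparse vector from $X$.*

The hypothesis holds almost surely for every positive-definite $\Sigma$, including the hard instances of [KKMR21]. Thus any lower bound in our model must involve the size of $S$.

**The exponent is optimal.** Roughly $(n/m)^k$ guesses of a set of $m$ coordinates are needed before one contains the support of $w^*$. We show that in general no preconditioner improves on this search.

**Theorem 1.4.** *For every $\gamma\in(0,1)$ there are $C,c>0$ with the following property. Let $n\ge Cm$ and $\alpha\in(0,1)$. There are a precision matrix with $O(n)$ nonzero entries and condition number $\mathrm{poly}(n/\alpha)$, and distributions $\mathcal D_k$ on $k$-sparse vectors, such that with probability at least $1-e^{-m}$ over $X$, the following hold for all $k\le n$ and all $S$.*

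*(a) If $S$ recovers every $k$-sparse vector from $X$, then $s\ge (n/m)^{(1-\gamma)k-O(1)}$, where the $O(1)$ is absolute.*

*(b) If $s\le (n/m)^{(1-\gamma)k}$, then $\mathrm{succ}_{\mathcal D_k}(X,S)\le C\exp\big(-ck/\log(n/m)\big)+\alpha$.*

Let $s^*$ be the least size that suffices, for every $\Sigma$ and with probability at least $1/2$ over $X$, to recover all $k$-sparse vectors. For $m\ge 2k$ and $n/m\to\infty$, the two theorems give

$$\log s^*=(1+o(1))\,k\log(n/m)\pm O(\log n).$$

By part (b), when $k\gg\log(n/m)$ the same exponent is needed to recover even one percent of the signals.

**Hardness with linearly many samples.** The next theorem allows a constant ratio $n/m$.

**Theorem 1.5.** *There are absolute constants $C,c>0$ with the following property. For $n\ge C$ and $\alpha\in(0,1)$, there are a precision matrix with dependency graph of bounded degree and condition number $\mathrm{poly}(n/\alpha)$, and distributions $\mathcal D_k$ on $k$-sparse vectors, such that for $m\le cn$, with probability at least $1-e^{-cn}$ over $X$,*

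$$\mathrm{succ}_{\mathcal D_k}(X,S)\le C\sqrt s\,e^{-ck}+\alpha\qquad\text{for all }k\le n\text{ and all }S. \tag{2}$$

The closest earlier results are Theorems 1.2 and 1.3 of [KKMR22]. Taking $\alpha=1/n$ gives the following comparison.

| | Preconditioner | Size | Sparsity | Samples | Failure probability |
|---|---|---|---|---|---|
| [KKMR22], Thm 1.2 | oblivious, invertible | $n$ | $\mathrm{polylog}(n)$ | $o(n)$ | $1-o(1)$ |
| [KKMR22], Thm 1.3 | oblivious | $e^{k/\log^{10}n}$ | $k\ge\log^{12}n$ | $o(n)$ | $1/2-o(1)$ |
| Theorem 1.5 | design-dependent | $e^{ck}$ | $k\to\infty$ | $cn$ | $1-o(1)$ |

We count ties in (1) as failures, as our model requires. Since (2) holds for all $S$ at once, a union bound also covers algorithms that compute polynomially many preconditioners from $X$ and use $Y$ to choose among them.

**High treewidth.** The bound transfers to every graph of large treewidth.

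**Theorem 1.6.** *Let $G$ be a graph on $[n]$ with sufficiently large treewidth $t$, and let $\alpha\in(0,1)$. There are a precision matrix supported on $G$ with condition number $\mathrm{poly}(n/\alpha)$, and distributions $\mathcal D_k$ on $k$-sparse vectors, such that for $m\le t^{1/20}$, (2) holds with probability at least $1-\exp(-t^{1/20})$ over $X$.*

So design-dependent preconditioners of polynomial size need $t^{\Omega(1)}$ samples at sparsity $O(\log n)$. This class contains the algorithm of [KKMR21], which needs $t\cdot\mathrm{polylog}(n)$ samples at that sparsity. Theorem 1.3 shows that the size restriction cannot be dropped.

## 2 Overview of Techniques

### 2.1 Exhaustive search inside one linear program

A vector $r$ in the row space of $X$ has the same inner product with every feasible point of (1). The term $\max\{|\langle r,w\rangle|,\ \eta|\langle z,w\rangle|\}$, which costs two columns, therefore acts as a gate controlled by $Y$. It penalizes $\langle z,w\rangle$ when $\langle r,w^*\rangle=0$, and it is locally constant when $|\langle r,w^*\rangle|$ is large. We choose $r$ to vanish on a block of coordinates, so that the gate opens when the block contains the support.

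For every $\eta>0$, some signals also open gates that should stay closed. We show that any one signal opens fewer than $k^2$ such gates, and we give each block $k^2$ gates to outweigh them.

### 2.2 Lower bounds without independence

As in [KKMR21], we take $\Theta=M^TM+\epsilon I$, where $M$ is a sparse system of equations whose nonzero solutions are dense. Their proof shows that the important columns of $S$ must be dense. The subgradient at a suitable sparse signal is then essentially a fixed vector, and a fixed vector is unlikely to lie near the random row space of $X$. This last step fails in our model, where the columns of $S$ can lie in that row space.

We instead compare two signals $u+v$ and $u-v$. Here $u$ has a large component with random sparse support, and $v$ is a random combination of rows of $M$. If both signals are recovered, then the difference $D$ of their dual certificates lies in the row space of $X$. Every column that has the same sign on both signals cancels from $D$, however large it is. Unless $S$ is very large, this disposes of the dense columns.

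Now $D$ nearly solves $MD=0$, so it is dense and nearly orthogonal to $v$. But it is assembled from sparse columns, which must violate many equations of $M$. By monotonicity of subgradients, these violations all contribute to $\langle D,v\rangle$ with the same sign. This is the contradiction. The weights of the columns are arbitrary, so we first discard the most heavily violated equations and then decode from the rest.

This argument gives a size bound of $e^{\Omega(k)}$. To reach $(n/m)^k$, we add variables that each summarize $\Theta(\log(n/m))$ others. A single nonzero entry of $u$ then detects a dense column except with probability about $m/n$.

### 2.3 Organization

Sections 3 and 4 contain related work and preliminaries. Section 5 proves Theorem 1.3. Section 6 constructs the hard design, Section 7 proves Theorems 1.4 and 1.5, and Section 8 proves Theorem 1.6.

## 3 Further Related Work

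**Algorithms.** The rescaled Lasso of [KKMR24] is another method that computes its preconditioner from the samples. Chandrasekaran, Meka and Stavropoulos [CMS25] obtain efficient prediction guarantees for general designs when the support is uniformly random. Our hard supports are instead correlated with the dependency graph. The search that Theorem 1.3 encodes is Prange's information-set decoding [Pra62].

**Lower bounds.** Zhang, Wainwright and Jordan [ZWJ17] work with a fixed design, so their penalties may depend on it, but those penalties must be coordinate-separable.

From [KKMR21] we take the form of $\Theta$, the use of rows of $M$ as signals, and the use of a random support to hit dense columns. Combining these two kinds of signal in one distribution, and decoding with erased equations, are ideas from [KKMR22]. Our equations form a Tanner code [Tan81] over the reals, as in [GLW08]. Lemma 6.1 combines expander decoding [SS96, Zém01] with a pruning step in the style of [Upf94]. The new ingredients are the comparison of two certificates and the summary variables that give the sharp exponent.

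## 4 Preliminaries

We write $\mathbf 1_i$ for a standard basis vector, $\mathrm{row}(X)$ for the row space of $X$, and $\sigma_1,\dots,\sigma_s$ for the columns of $S$.

**Optimality.** A feasible $w$ minimizes (1) if and only if there is $z\in[-1,1]^s$ with $Sz\in\mathrm{row}(X)$ and $z_j=\mathrm{sign}\langle\sigma_j,w\rangle$ whenever $\langle\sigma_j,w\rangle\ne0$. We call $z$ a *certificate* for $w$.

**Restriction.** Suppose that $S$ recovers from $X$ a vector supported on $J$. It is still recovered after we delete the columns of $X$ and the rows of $S$ outside $J$, because the feasible set only shrinks. So our lower bounds pass from a marginal of the covariates to the whole distribution.

**Gaussian matrices** [Ver12, Corollary 5.35]. Let $r\ge m$. With probability at least $1-2e^{-x^2/2}$, all singular values of an $r\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt r$.

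**Relative deviations** (Vapnik–Chervonenkis; see [BBL05, Theorem 5.1]). Let $\widehat\mu$ be the empirical measure of $N$ independent samples from $\mu$, and let $\mathcal A$ be a class of sets with growth function $\Pi$. Put $x=\ln(8\Pi(2N))/N$. With probability at least $1/2$, every $A\in\mathcal A$ satisfies $\widehat\mu(A)-\mu(A)\le2\sqrt{x\,\widehat\mu(A)}$, and hence

$$\widehat\mu(A)\le2\mu(A)+4x. \tag{3}$$

## 5 A preconditioner for every design

Fix $X$ as in Theorem 1.3. A *block* is a set of $m-k$ coordinates. A uniformly random block contains a given $k$-set with probability $\binom{m-k}{k}/\binom nk\ge(m/2en)^k$. By a union bound, there is a family $\mathcal B$ of at most $2k\ln n\cdot(2en/m)^k$ blocks such that every $k$-set lies in one of them.

No nonzero vector supported on a block lies in $\ker X$. So for each $B\in\mathcal B$ there is a linear map $Q_B:\mathbb R^n\to\mathbb R^n$ that is the identity on $\ker X$ and is zero on vectors supported on $B$.

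A *gate* is a pair $g=(B,l)\in\mathcal B\times[k^2]$, and we write $Q_g=Q_B$. Independently for each gate, draw $r_g$ from the standard Gaussian distribution on the subspace $\{r\in\mathrm{row}(X):r_B=0\}$.

**Lemma 5.1.** *Almost surely, the following holds. Let $|J|\le k$ and $i\in J$, and take any $k$ distinct gates whose blocks omit $i$. Then some linear combination of their vectors $r_g$ agrees with $\mathbf 1_i$ on $J$.*

*Proof.* For each block $B$ we have $|B\cup J|\le m$, so restriction maps $\mathrm{row}(X)$ onto $\mathbb R^{B\cup J}$. Hence $r_g$ restricted to $J\setminus B$ is a nondegenerate Gaussian vector.

Form the $k\times|J|$ matrix with rows $(r_g)_J$. Given its other columns, column $i$ has a density on $\mathbb R^k$. It therefore almost surely lies outside their span, which has dimension at most $k-1$. A linear functional that vanishes on this span and equals $1$ on column $i$ gives the required combination. There are finitely many choices of $J$, $i$ and the gates. ∎

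Fix such an outcome, and let $\Lambda$ bound the $\ell_1$ norms of the coefficient vectors in these finitely many combinations. Choose $\eta>0$ with $\eta\Lambda\max_B\|Q_B\|_{\infty\to\infty}<1$. Say that a gate $g=(B,l)$ *leaks* at $w$ if

$$\mathrm{supp}(w)\not\subseteq B\qquad\text{and}\qquad|\langle r_g,w\rangle|\le\eta\|Q_gw\|_\infty.$$

**Lemma 5.2.** *At most $k(k-1)$ gates leak at any $k$-sparse vector $w$.*

*Proof.* Order the support of $w$ by decreasing magnitude. Charge each leaking gate to the first index of the support that is outside its block.

Suppose that $k$ gates are charged to $i$. Let $J$ consist of $i$ and the later indices of the support, and let $w'$ be $w$ with the entries outside $J$ set to zero. All earlier indices lie in the block of each of these gates. So each of them satisfies

$$|\langle r_g,w'\rangle|=|\langle r_g,w\rangle|\le\eta\|Q_gw\|_\infty=\eta\|Q_gw'\|_\infty<|w_i|/\Lambda.$$

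The combination from Lemma 5.1 now gives $|w_i|<|w_i|$. Hence each index is charged at most $k-1$ times. ∎

**Proof of Theorem 1.3.** Give $S$ the columns $\frac12(r_g\pm\eta Q_g^T\mathbf 1_i)$, for all gates $g$ and all $i\in[n]$. Its size is $2nk^2|\mathcal B|$, and

$$\|S^Tw\|_1=\sum_g\sum_{i=1}^n\max\big\{|\langle r_g,w\rangle|,\ \eta|(Q_gw)_i|\big\}.$$

Let $w$ be $k$-sparse, and move from $w$ to $w+z$ for a small nonzero $z\in\ker X$. Each $\langle r_g,w\rangle$ is unchanged, and each $Q_gw$ changes by $z$. There are three kinds of gate.

- If its block contains $\mathrm{supp}(w)$, its contribution rises from $0$ to $\eta\|z\|_1$. There are at least $k^2$ such gates.
- If it leaks, its contribution falls by at most $\eta\|z\|_1$.
- Otherwise its contribution is unchanged, once $z$ is small enough.

By Lemma 5.2 the objective rises by at least $k\eta\|z\|_1$. So $w$ is a strict local minimizer of (1), and by convexity it is the unique minimizer. ∎

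## 6 The hard design

### 6.1 An expander code

Fix $d=2^{16}$ and $\delta=1/(100d)$. Call $n_0$ *admissible* if it is a sufficiently large multiple of $100d$. By Friedman's theorem [Fri08], there is a simple $d$-regular graph $(U,E)$ with $|E|=n_0$ and second eigenvalue at most $2\sqrt{d-1}+1\le d/100$. By the expander mixing lemma,

$$\text{every }A\subseteq U\text{ with }|A|\le|U|/100\text{ spans at most }d|A|/100\text{ edges.} \tag{4}$$

Fix a $(d/4)\times d$ matrix $W$ with entries in $[-1,1]$ in which every $d/4$ columns are independent, such as a Vandermonde matrix. There is then a constant $K\ge2$ with the following property for all $z\in\mathbb R^d$ and $\lambda\ge0$:

$$\|Wz\|_\infty\le\lambda\ \text{ and }\ \#\{i:|z_i|>\lambda\}\le d/4\quad\Longrightarrow\quad\|z\|_\infty\le K\lambda. \tag{5}$$

Place one variable on each edge. At each vertex, apply the rows of $W$ to the $d$ incident variables. This gives $n_0/2$ vectors in $\mathbb R^E$, which we call *checks*.

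For a vector $z$ whose coordinates include $E$, let $\nu(z)$ be the $(\delta n_0)$-th largest of the numbers $|z_e|$, $e\in E$. Note that $\delta n_0=|U|/200$. Put $P=n_0^{\log_2K}$.

**Lemma 6.1.** *Let $T\subseteq U$ with $|T|\le|U|/(5d)$. There is $Z\subseteq E$ with $|Z|<\delta n_0$, empty if $T$ is empty, such that the following holds for all $z$ and $\lambda$. If $\nu(z)\le\lambda$, and $|\langle\tau,z\rangle|\le\lambda$ for every check $\tau$ at a vertex outside $T$, then $|z_e|\le P\lambda$ for all $e\in E\setminus Z$.*

*Proof.* Starting from $T$, repeatedly add any vertex with more than $d/8$ neighbors in the current set. Call the result $\bar T$. If $T$ is empty, so is $\bar T$. Otherwise fewer than $|T|$ vertices are added, since after $|T|$ additions we would have $2|T|$ vertices spanning more than $d|T|/8$ edges, contrary to (4). Let $Z$ be the set of edges spanned by $\bar T$. By (4), $|Z|\le|U|/250<\delta n_0$.

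Let $A_j$ be the set of vertices outside $\bar T$ that meet an edge with $|z_e|>K^j\lambda$. These sets decrease with $j$, and $|A_0|\le2\delta n_0=|U|/100$.

By (5), a vertex of $A_{j+1}$ meets more than $d/4$ edges with $|z_e|>K^j\lambda$. The other endpoints of these edges lie in $A_j\cup\bar T$, and at most $d/8$ of them lie in $\bar T$. So each vertex of $A_{j+1}$ has more than $d/8$ neighbors in $A_j$. By (4), $|A_{j+1}|\,d/8\le2d|A_j|/100$, and hence $|A_{j+1}|\le|A_j|/2$.

Thus $A_j$ is empty for $j=\lceil\log_2|U|\rceil$, and $K^j\le P$. Every edge outside $Z$ has an endpoint outside $\bar T$, which proves the claim. ∎

### 6.2 Probes

A *probe system* is a list of $N$ vectors

$$a_i=\sum_{j=1}^q\xi_{ij}\mathbf 1_{e_{ij}}\in\mathbb R^E,\qquad|\xi_{ij}|\le1.$$

Probe $i$ *sees* $z$ if $|\langle a_i,z_E\rangle|\ge\nu(z)/N$. The system has *miss rate* $\pi$ if every $z$ is seen by at least $(1-\pi)N$ probes. For example, the standard basis of $\mathbb R^E$ has $q=1$ and miss rate $1-\delta$.

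**Lemma 6.2.** *If $N\ge3n_0$ and $q\ge\delta^{-1}\ln(N/n_0)$, then there is a probe system with miss rate $O\big((n_0/N)\log(N/n_0)\big)$.*

*Proof.* Choose all $e_{ij}\in E$ and $\xi_{ij}\in[-1,1]$ uniformly and independently. A vector with $\nu(z)=0$ is seen by every probe, so fix $z$ with $\nu(z)>0$.

Except with probability $(1-\delta)^q$, a given probe uses an edge with $|z_e|\ge\nu(z)$. In that case, over the coefficient of that edge, it misses $z$ with probability at most $1/N$. So it misses $z$ with probability at most $2n_0/N$.

The probes that miss $z$ are those in a certain intersection of two open halfspaces of $\mathbb R^E$. By Sauer's lemma, the class of such intersections has $\Pi(2N)\le(2eN/(n_0+1))^{2(n_0+1)}$. Now apply (3). ∎

### 6.3 The precision matrix

Given a probe system, add coordinates $(i,j)\in[N]\times[q]$ to hold the partial sums of the probes. From here on, $n$ is any upper bound on the total number $n_0+Nq$ of coordinates. The *links* of probe $i$ are the $q$ vectors

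$$\mathbf 1_{(i,j)}-\mathbf 1_{(i,j-1)}-\xi_{ij}\mathbf 1_{e_{ij}},\qquad\text{where }\mathbf 1_{(i,0)}:=0.$$

They sum to $\mathbf 1_{(i,q)}-a_i$.

Let $M$ be the matrix whose rows are the checks and the links. It has at most $n$ rows, each with at most $d$ nonzero entries, and $\dim\ker M\ge n_0/2$. Set

$$\Theta=M^TM+\epsilon I.$$

We will use only one property of the design matrix.

**Definition 6.3.** $X$ is *$\theta$-consistent* if $\|MD\|_\infty\le\theta\,\nu(D)$ for all $D\in\mathrm{row}(X)$.

**Lemma 6.4.** *Let $0<\theta<1$, $\epsilon=(\theta/(48n^2P))^2$ and $m\le n_0/32$. Suppose that $\frac12\Theta^{-1}\preceq\Sigma\preceq2\Theta^{-1}$. Then $X$ is $\theta$-consistent with probability at least $1-e^{-n_0/32}$.*

*Proof.* Write $X^T=\Sigma^{1/2}G$ with $G$ standard Gaussian. Let the columns of $V$ be an orthonormal basis of $\ker M$, and let $r\ge n_0/2\ge16m$ be their number. Then $V^TX^T=(V^T\Sigma V)^{1/2}G'$, where $G'$ is an $r\times m$ standard Gaussian matrix and $V^T\Sigma V\succeq I/(2\epsilon)$.

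Except with probability $2e^{-n/2}+2e^{-r/8}\le e^{-n_0/32}$, we have $\|G\|\le3\sqrt n$, and the least singular value of $G'$ is at least $\sqrt r/4\ge1/4$. On this event, every $D=X^Tx$ satisfies

$$\|MD\|_2^2\le D^T\Theta D\le2\|Gx\|_2^2\le18n\|x\|_2^2,\qquad\|D\|_2^2\ge\|V^TD\|_2^2\ge\frac{\|x\|_2^2}{32\epsilon}.$$

Hence $\|MD\|_\infty\le24\sqrt{\epsilon n}\,\|D\|_2$.

Let $\lambda=\max\{\nu(D),\|MD\|_\infty\}$. Lemma 6.1 with $T=\emptyset$ gives $|D_e|\le P\lambda$ on $E$. Summing links gives $|D_{(i,j)}|\le q(P+1)\lambda\le2nP\lambda$. Therefore $\|D\|_2\le2n^{3/2}P\lambda$, and so $\|MD\|_\infty\le\theta\lambda$. Since $\theta<1$, this implies $\|MD\|_\infty\le\theta\,\nu(D)$. ∎

## 7 Failure of small preconditioners

### 7.1 Comparing two certificates

For a vector $u$, define the *margins* $\mu_j=|\langle\sigma_j,u\rangle|$ and the function

$$\Delta_u(v)=\sum_{j=1}^s\big(|\langle\sigma_j,v\rangle|-\mu_j\big)_+ .$$

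This function is even, convex and nonnegative, and it vanishes at $0$.

**Lemma 7.1.** *If $S$ recovers both $u+v$ and $u-v$ from $X$, then there is $y\in[-1,1]^s$ such that $D=Sy$ lies in $\mathrm{row}(X)$ and*

$$\langle D,v\rangle=\sum_j|y_j|\mu_j+\Delta_u(v).$$

*Proof.* Let $z^\pm$ be certificates for $u\pm v$, and put $y=(z^+-z^-)/2$. The subdifferential of $|\cdot|$ is monotone, so $y_j\langle\sigma_j,v\rangle=|y_j|\,|\langle\sigma_j,v\rangle|$.

If $|\langle\sigma_j,v\rangle|<\mu_j$, then $z_j^+=z_j^-$ and $y_j=0$. If $|\langle\sigma_j,v\rangle|>\mu_j$, then $z_j^+=-z_j^-=\pm1$ and $|y_j|=1$. In both cases, and also in the case of equality,

$$y_j\langle\sigma_j,v\rangle=|y_j|\mu_j+\big(|\langle\sigma_j,v\rangle|-\mu_j\big)_+ .$$

Sum over $j$. ∎

### 7.2 A general bound

For integers $b,\ell\ge1$ and reals $R,L\ge1$, define a signal distribution $\mathcal D$ as follows.

1. Draw probes $i_1,\dots,i_b\in[N]$ uniformly and independently.
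2. Given these, draw independent *tests* $\tau_1,\dots,\tau_\ell$. With probability $1/2$, a test is a uniformly random check. Otherwise it is a uniformly random link of probe $i_p$, for a uniformly random $p\in[b]$.
3. Draw independent uniform coefficients $g_p\in[-R,R]$ and $\zeta_a\in[-L,L]$, and output

$$w^*=\sum_{p=1}^bg_p\mathbf 1_{(i_p,q)}+\sum_{a=1}^\ell\zeta_a\tau_a. \tag{6}$$

This vector is $(b+d\ell)$-sparse.

**Theorem 7.2.** *Suppose that the probe system has miss rate $\pi$. Let $X$ have $m\le n_0/32$ rows and be $\theta$-consistent, where $\theta\le1/(4\ell Ln^2P)$. For an integer $h\ge0$, put*

$$\phi=\min\Big\{\frac1{4d^2},\ \frac{h+1}{2bq}\Big\}.$$

*Then every $S$ of size $s$ satisfies*

$$\mathrm{succ}_{\mathcal D}(X,S)^2\le s\Pr[\mathrm{Bin}(b,1-\pi)\le h]+\frac sR+\Big(1-\frac\phi2\Big)^{\ell}+\frac1L. \tag{7}$$

*Proof.* Both $X$ and $S$ are fixed throughout.

**Step 1: Two signals.** Draw $w^*\sim\mathcal D$ and an independent uniformly random subset $I\subseteq[\ell]$. Put

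$$v=\sum_{a\in I}\zeta_a\tau_a,\qquad u=w^*-v.$$

Then $u+v=w^*$, and $u-v$ is obtained by flipping the signs of the $\zeta_a$ with $a\in I$. Given the probes, the tests, the $g_p$ and the $|\zeta_a|$, these two signals are independent and identically distributed. By Jensen's inequality,

$$\mathrm{succ}_{\mathcal D}(X,S)^2\le\Pr[S\text{ recovers both }u+v\text{ and }u-v]. \tag{8}$$

**Step 2: A good event.** Let $\mathcal G$ be the event that every column $\sigma_j$ has two properties:

- (i) probe $i_p$ sees $\sigma_j$ for more than $h$ values of $p$;
- (ii) $|\sigma_j(i_p,q)|\le\mu_j$ for every $p$.

For one column, (i) fails with probability at most $\Pr[\mathrm{Bin}(b,1-\pi)\le h]$. For (ii), take $p$ maximizing $|\sigma_j(i_p,q)|$ and condition on everything except $g_p$. Failure confines $g_p$ to an interval of length at most $2$, so it has probability at most $1/R$. Thus the first two terms of (7) bound $\Pr[\mathcal G^c]$.

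Now condition on the probes, the $g_p$, the set $I$, and the pairs $(\tau_a,\zeta_a)$ with $a\notin I$. This determines $u$ and whether $\mathcal G$ holds. Assume that it holds. The pairs $(\tau_a,\zeta_a)$ with $a\in I$ are still independent, with the law given in the definition of $\mathcal D$.

**Step 3: Decoding the columns.** Given $\rho\ge0$, call a row $\tau$ of $M$ *heavy* if $\Delta_u(\tau)>\rho$, and *light* otherwise. Choose the least $\rho\ge0$ for which both of the following hold:

- at most $|U|/(5d)$ vertices carry a heavy check;
- probe $i_p$ has a heavy link for at most $h$ values of $p$.

Let $T$ be the set of vertices that carry a heavy check, and let $Z$ be the set given by Lemma 6.1. Define

$$\omega_j=\sum_{\tau\text{ light}}\big(|\langle\sigma_j,\tau\rangle|-\mu_j\big)_+,\qquad\text{so that}\qquad\sum_j\omega_j\le n\rho.$$

Fix $j$. Every light row $\tau$ satisfies $|\langle\sigma_j,\tau\rangle|\le\mu_j+\omega_j$. By (i), some sampled probe $i$ sees $\sigma_j$ and has only light links. These links sum to $\mathbf 1_{(i,q)}-a_i$. Together with (ii), this gives

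$$\nu(\sigma_j)\le N|\langle a_i,\sigma_j\rangle|\le N\big((q+1)\mu_j+\omega_j\big)\le2n(\mu_j+\omega_j).$$

Lemma 6.1 now yields

$$|\sigma_j(e)|\le2nP(\mu_j+\omega_j)\qquad\text{for all }j\text{ and all }e\in E\setminus Z. \tag{9}$$

**Step 4: The case $\rho=0$.** The coefficients in (6) have a joint density. So almost surely, any column orthogonal to $w^*$ is orthogonal to every summand of (6), and therefore has $\mu_j=0$. Since $\rho=0$ gives $\omega_j=0$, such a column vanishes on $E\setminus Z$ by (9).

As $|E\setminus Z|>m$, there is a nonzero $z\in\ker X$ supported on $E\setminus Z$. Every column orthogonal to $w^*$ is orthogonal to $z$. Hence $x\mapsto\|S^T(w^*+xz)\|_1$ is affine near $x=0$, and $w^*$ is not the unique minimizer. This case contributes nothing to (8).

**Step 5: The case $\rho>0$.** Suppose that both signals are recovered. Take $y$ and $D$ from Lemma 7.1, and put $A=\sum_j|y_j|\mu_j$. Since $|Z|<\delta n_0$, (9) gives

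$$\nu(D)\le\max_{e\in E\setminus Z}|D_e|\le2nP(A+n\rho)\le2n^2P(A+\rho).$$

The vector $v$ is a combination of rows of $M$, so consistency gives

$$A+\Delta_u(v)=\langle D,v\rangle\le\ell L\,\theta\,\nu(D)\le\tfrac12(A+\rho).$$

In particular, $\Delta_u(v)<\rho$. We show that this is unlikely.

By the minimality of $\rho$, either more than $|U|/(5d)$ vertices carry a check with $\Delta_u\ge\rho$, or probe $i_p$ has a link with $\Delta_u\ge\rho$ for at least $h+1$ values of $p$. There are $d|U|/4$ checks in all. In either case, a random test $\tau$ has $\Delta_u(\tau)\ge\rho$ with probability at least $\phi$. So except with probability $(1-\phi)^{|I|}$, some $a\in I$ has $\Delta_u(\tau_a)\ge\rho$.

Condition on the tests, take the first such $a$, and condition on all coefficients except $\zeta_a$. Suppose that two values $\zeta,\zeta'$ of $\zeta_a$ both give $\Delta_u(v)<\rho$. Since $\Delta_u$ is even and convex,

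$$\Delta_u\big(\tfrac12(\zeta-\zeta')\tau_a\big)<\rho\le\Delta_u(\tau_a).$$

The function $x\mapsto\Delta_u(x\tau_a)$ is nondecreasing in $|x|$, so $|\zeta-\zeta'|<2$. Hence $\Delta_u(v)<\rho$ has conditional probability at most $1/L$.

Finally, $\mathbb E(1-\phi)^{|I|}=(1-\phi/2)^\ell$. Substituting these bounds into (8) proves (7). ∎

### 7.3 Choosing the parameters

Given $n$ and $\alpha$, we always take

$$L=n/\alpha^2,\qquad\theta=\frac1{4Ln^3P},\qquad\epsilon=\Big(\frac{\theta}{48n^2P}\Big)^2. \tag{10}$$

Then $\Theta$ has $O(n)$ nonzero entries and condition number $\mathrm{poly}(n/\alpha)$. On the event of Lemma 6.4, Theorem 7.2 applies for all $b,h,R$ and all $\ell\le n$ at once. If the design has fewer than $n$ coordinates, we append independent standard Gaussian coordinates and use restriction.

**Proof of Theorem 1.5.** Let $n_0$ be the largest admissible number that is at most $n/2$. Use the standard basis as the probe system, so that $q=1$ and $\pi=1-\delta$. The dependency graph has degree at most $2d$.

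For $k<2d$, (2) is trivial once $C$ is large. Otherwise take

$$b=\lfloor k/2\rfloor,\qquad\ell=\lfloor k/(2d)\rfloor,\qquad h=\lfloor\delta b/2\rfloor,\qquad R=n^k.$$

The signal is $k$-sparse, and $\phi$ is at least an absolute constant. A Chernoff bound gives $\Pr[\mathrm{Bin}(b,\delta)\le h]\le e^{-\delta b/8}$. So the right side of (7) is at most $3se^{-\Omega(k)}+\alpha^2$, which gives (2). ∎

**Proof of Theorem 1.4.** Let $n_0=\Theta(m)$ be the least admissible number that is at least $32m$. Put

$$q=\lceil\delta^{-1}\ln(n/n_0)\rceil,\qquad N=\lfloor(n-n_0)/q\rfloor,\qquad\beta=\gamma/4.$$

When $n/m$ is large in terms of $\gamma$, Lemma 6.2 gives a probe system with

$$\pi=O\big((m/n)\log^2(n/m)\big)\le\tfrac14(m/n)^{1-\beta}.$$

The event of Lemma 6.4 has probability at least $1-e^{-m}$. Assume that it holds.

*(a)* We may assume $k>d$. Take $b=k-d$, $\ell=1$ and $h=0$, and let $R\to\infty$. Here $\phi=\Omega(1/(kq))$. Unique recovery of all $k$-sparse vectors forces $k\le m$, since $X$ must be injective on them. So for large $n/m$ we have $1/L\le1/n\le\phi/4$.

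The left side of (7) equals $1$. Hence

$$s\ge\frac\phi4\,\pi^{-(k-d)}\ge\frac{\phi\,4^{k-d}}4\,(n/m)^{(1-\beta)(k-d)}\ge(n/m)^{(1-\gamma)k-d-1}.$$

The last step uses $\phi\,4^{k-d}/4=\Omega(1/q)$, which exceeds $m/n$ when $n/m$ is large.

*(b)* By enlarging $C$ we may assume $k\ge d/\beta^2$. Take

$$b=\lfloor(1-\beta)k\rfloor,\qquad\ell=\lfloor\beta k/d\rfloor,\qquad h=\lfloor\beta b\rfloor,\qquad R=n^k.$$

The signal is $k$-sparse, and $b-h\ge(1-2\beta)k\ge k/2$. Therefore

$$\Pr[\mathrm{Bin}(b,1-\pi)\le h]\le2^b\pi^{b-h}\le(m/n)^{(1-3\beta)k}.$$

If $s\le(n/m)^{(1-4\beta)k}$, then each of the first two terms of (7) is at most $(m/n)^{\beta k}$. Also $\phi=\Omega(\beta/q)$, so the third term is $\exp(-\Omega(\beta^2k/\log(n/m)))$. The fourth is at most $\alpha^2$. Taking square roots finishes the proof. ∎

## 8 Passing to high-treewidth graphs

We use three published results. The *simplicized grid* is the square grid with an up/right diagonal added to each cell.

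**Grid circuits** [KKMR21, Theorem 9.3]. Let $A\in\mathbb R^{p\times p}$. On the simplicized grid of side $100p^2$, there are vertex sets $\mathcal X,\mathcal Y$ of size $p$ and a positive semidefinite matrix $\Theta_0$ supported on the graph, with the following properties for some $\kappa=\mathrm{poly}(p,\|A\|)$. The kernel of $\Theta_0$ has dimension $p$. Every $x$ in it satisfies $x_{\mathcal Y}=Ax_{\mathcal X}$ and $\|x\|_2\le\kappa\|x_{\mathcal X}\|_2$. The nonzero eigenvalues lie in $[1/\kappa,\kappa]$.

**Minors** [KKMR21, Lemma 10.1]. Let $\Gamma$ be positive definite and supported on a minor of an $n$-vertex graph $G$. Let $0<\eta\le\lambda_{\min}(\Gamma)/(2\|\Gamma\|_F)$. Then some positive-definite matrix supported on $G$, with condition number $\mathrm{poly}(n/\eta)$, has a Schur complement within $\eta\|\Gamma\|_F$ of $\Gamma$ in Frobenius norm.

**Grid minors** ([CT21, Theorem 1.1] and [KKMR21, Lemma 10.5]). For suitable constants $c_1,c_2$, every graph of treewidth at least $c_1g^9\log^{c_2}g$ has the simplicized grid of side $g$ as a minor.

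**Proof of Theorem 1.6.** Choose an admissible $n_0$ between $t^{1/19}/4$ and $t^{1/19}/2$. For large $t$ we have $n_0\ge32t^{1/20}$. Let $\Theta$ be the precision matrix on $p=2n_0$ coordinates given by the standard basis probes and (10).

It suffices to construct a Gaussian model on $G$ with a marginal whose covariance lies between $\frac12\Theta^{-1}$ and $2\Theta^{-1}$. Lemma 6.4 and the proof of Theorem 1.5 then apply to that marginal, and restriction gives (2).

Apply the grid circuit with $A=\Theta^{-1/2}$. For $\Lambda\ge1$, define $\Gamma$ by

$$x^T\Gamma x=\|x_{\mathcal X}\|_2^2+\Lambda\,x^T\Theta_0x.$$

Every $x$ can be written uniquely as $x'+y$ with $x'\in\ker\Theta_0$ and $y_{\mathcal X}=0$. In these terms, $x^T\Gamma x=\|x'_{\mathcal X}\|_2^2+\Lambda\,y^T\Theta_0y$. So under $N(0,\Gamma^{-1})$, the parts $x'$ and $y$ are independent, and $x'_{\mathcal Y}\sim N(0,\Theta^{-1})$.

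To bound $y$, write $y=y_0+y_1$ with $y_0\in\ker\Theta_0$ and $y_1\perp\ker\Theta_0$. Since $y_{\mathcal X}=0$, we have $\|y_0\|_2\le\kappa\|y_1\|_2$. Hence

$$y^T\Theta_0y\ge\frac{\|y\|_2^2}{\kappa(1+\kappa^2)}.$$

The covariance of $y$ therefore has norm at most $\kappa(1+\kappa^2)/\Lambda$. For a suitable $\Lambda=\mathrm{poly}(n/\alpha)$, the covariance of $x_{\mathcal Y}$ lies between $\Theta^{-1}$ and $\frac32\Theta^{-1}$. The same estimates show that $\Gamma$ has condition number $\mathrm{poly}(n/\alpha)$.

Since $p^{18}\le t^{18/19}$, the simplicized grid of side $100p^2$ is a minor of $G$ for large $t$. Apply the result on minors with $\eta=\lambda_{\min}(\Gamma)/(4\|\Gamma\|_F)$. The resulting model on $G$ has a marginal whose precision matrix lies between $\frac34\Gamma$ and $\frac54\Gamma$. Its covariance on $\mathcal Y$ therefore lies between $\frac45\Theta^{-1}$ and $2\Theta^{-1}$, as required. ∎

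## 9 Discussion

Seeing the design lets a preconditioner succeed with $2k$ samples for every covariance, but in the worst case it must be as large as an exhaustive search over blocks. Our lower bounds are unconditional statements about the program (1). We do not claim that these designs are hard for other algorithms.

Like the earlier lower bounds, ours concern exact recovery. Our signals also contain coefficients whose sizes differ by a factor of about $n^k$. It remains open whether a design-dependent preconditioner of polynomial size can achieve small prediction error on these designs. It is also open whether the additive term $\alpha$ in (2) can be removed while the condition number stays polynomial in $n$.

## References

[BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 2005.

[CMS25] G. Chandrasekaran, R. Meka, K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211.

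[CT21] J. Chuzhoy, Z. Tan. Towards tight(er) bounds for the excluded grid theorem. *J. Combin. Theory Ser. B* 146, 2021.

[Fri08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

[GLW08] V. Guruswami, J. Lee, A. Wigderson. Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals. RANDOM 2008.

[KKMR21] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. FOCS 2021. Numbering follows arXiv:2106.09207.

[KKMR22] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.

[KKMR24] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

[Pra62] E. Prange. The use of information sets in decoding cyclic codes. *IRE Trans. Inform. Theory* 8, 1962.

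[SS96] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory* 42, 1996.

[Tan81] R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory* 27, 1981.

[Upf94] E. Upfal. Tolerating a linear number of faults in networks of bounded degree. *Inform. and Comput.* 115, 1994.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[Zém01] G. Zémor. On expander codes. *IEEE Trans. Inform. Theory* 47, 2001.

[ZWJ17] Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11, 2017.
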